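\documentclass[a4paper]{amsart}
\usepackage[T1]{fontenc}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb}
\usepackage[margin=3cm]{geometry}

\newtheorem{theorem}{Theorem}[section]
\newtheorem{prop}[theorem]{Proposition}
\newtheorem{corollary}[theorem]{Corollary}
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{question}[theorem]{Question}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{example}[theorem]{Example}
\numberwithin{equation}{section}

\newcommand{\R}{\mathbb{R}}
\newcommand{\C}{\mathbb{C}}
\newcommand{\Ex}{\mathbb{E}}
\newcommand{\E}{\mathcal{E}}
\newcommand{\ip}[2]{\langle #1,#2\rangle}
\newcommand{\eps}{\varepsilon}
\DeclareMathOperator{\tns}{TNS}
\DeclareMathOperator{\cone}{cone}
\DeclareMathOperator{\dist}{dist}
\DeclareMathOperator{\per}{per}

\title{Containment Exponents, Cuts and Matrix Multiplication}
\author{Claude}
\date{Autonomous unpublished manuscript}
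\keywords{Tensor network variety, containment exponent, asymptotic spectrum, matrix multiplication, CAT(0) space, Crofton formula}

\begin{document}

\begin{abstract}
The containment exponent of Garzón Mora and Haase measures how much the bond dimension of one tensor network must grow for its variety to contain that of another. We study it for complex networks with cycles on a common vertex set, where every vertex may carry a physical index and a bond may join several vertices. Flattening ranks bound the exponent from below by a ratio of cut sizes. We prove that the matrix multiplication exponent $\omega$ equals $2$ if and only if this bound is exact whenever the containing network is connected and each of its bonds joins at most three vertices. In particular, $\omega=2$ would determine the exponent for all pairs of connected graphs, and would make every expander a universal format for networks of bounded degree. The proof starts from a recent theorem placing the points of Strassen's asymptotic spectrum in CAT(0) spaces, and establishes a Crofton formula for these spaces when $\omega=2$. With no assumption on $\omega$, we also show that rerouting bonds in a connected graph is optimal only when it already meets the cut bound.
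\end{abstract}

\maketitle

\section{Introduction}

How large must the bonds of one tensor network be if it is to represent every tensor that another network represents? For hierarchical and train track trees this was a question of Hackbusch, settled in \cite{BBM15}. Garzón Mora and Haase \cite{GH26} turned it into a numerical invariant, the \emph{containment exponent}, and bounded it combinatorially for all pairs of binary trees. They asked whether their bound is tight, and whether dual solutions of the associated linear program give true lower bounds.

The variety of a tree is defined by ranks of flattenings, so ranks decide what it contains. A network with cycles has no such description. For graphs $G$ and $H$ on the same $n$ vertices, there are two evident bounds for the exponent $\E(G,H)$ of $G$ in $H$. Flattenings give the lower bound
\[
\kappa(G,H)=\max_{C}\frac{\text{number of edges of $G$ across the cut $C$}}{\text{number of edges of $H$ across the cut $C$}} .
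\]
Rerouting the bonds of $G$ along paths of $H$ gives an upper bound, the value of a multicommodity flow program. The two can differ by a factor of order $\log n$ \cite{LR99}.

We show that this whole gap is governed by matrix multiplication. \emph{If $\omega=2$, then $\E(G,H)=\kappa(G,H)$ for every $G$ and every connected $H$.} We may even allow arbitrary hyperedges in $G$, and hyperedges of size three in $H$. For this larger class, the formula is equivalent to $\omega=2$ (Theorem~\ref{thm:main}). Thus one conjecture about one tensor of order three is equivalent to the solution of a containment problem for networks of every order and shape. We do not prove the formula unconditionally, and for graphs alone we do not know the converse.

Several earlier results are close to ours. Comparing network formats by asymptotic conversions of tensors goes back to \cite{CLVW20}. When $G$ is a single hyperedge containing all vertices, the cut formula is an unconditional theorem of Vrana and Christandl \cite{VC17}. Network coding is now known to beat routing on specially constructed graphs \cite{ZLL26}. Our main external input is the theorem of \cite{OAI26b} that Strassen's spectral points induce metrics of nonpositive curvature. Together with Zhou's inequalities \cite{Zho26}, it has been used to bound asymptotic ranks of particular graph tensors \cite{Ana26}.

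The cut formula requires these metrics to embed isometrically in $\ell_1$, which curvature alone does not give. Our main work is a geometric theorem that supplies the embedding (Theorem~\ref{thm:crofton}). It is a Crofton formula in the tradition of Hilbert's fourth problem. Such formulas are known for surfaces \cite{Ale78,CCN15}. Here there is no bound on the dimension, no smooth structure, and geodesics may branch or end.

Sections~\ref{sec:formats} and~\ref{sec:exponents} reduce the problem to geometry. Sections~\ref{sec:local} and~\ref{sec:crofton} prove the geometric theorem and do not involve tensors. Section~\ref{sec:routing} contains the unconditional comparison with rerouting, and we close with open questions.

\section{Tensor Formats for Hypergraphs}\label{sec:formats}

We fix the notation and collect what we need from the literature. The ground field is $\C$, and $V$ is a finite set of at least two \emph{sites}.

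\subsection{Networks and Their Varieties}

A tensor on $V$ has one factor for each site. We write $A\le B$ if $A$ is a \emph{restriction} of $B$, that is, its image under a product of linear maps, one at each site. Tensor products and direct sums are taken site by site. For nonempty $S\subseteq V$, put
\[
\Delta_S(r)=\sum_{i=1}^r \bigotimes_{v\in S}e_i ,
\]
with one-dimensional factors outside $S$. We abbreviate $\langle r\rangle=\Delta_V(r)$.

\begin{definition}
A \emph{network} $H$ on $V$ is a nonempty finite multiset of subsets of $V$ of size at least two, called \emph{bonds}. Its tensor is $T_H(r)=\bigotimes_{S\in H}\Delta_S(r)$. Given finite-dimensional spaces $(U_v)_{v\in V}$, the variety $\tns(H,r)$ is the closure of the set of restrictions of $T_H(r)$ in $\bigotimes_v U_v$.
\end{definition}

For a graph, this is the usual variety of tensor network states of bond dimension $r$.

A \emph{cut} is a partition of $V$ into two nonempty parts, and we name it by either part $C$. It \emph{splits} $S$ if $S$ meets both parts. Let $\partial_H(C)$ be the number of bonds that it splits. The flattening of $T_H(r)$ along $C$ has rank $r^{\partial_H(C)}$. We call $H$ \emph{connected} if $\partial_H(C)>0$ for every cut. In that case $\langle r\rangle\le T_H(r)$, by keeping the terms in which all bond indices agree at each site.

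\subsection{Spectral Points and Prices}

A \emph{spectral point} on $V$ is a nonnegative function $F$ on tensors which is monotone under restriction, additive under $\oplus$, multiplicative under $\otimes$, and satisfies $F(\langle r\rangle)=r$. In particular $F(A+B)\le F(A)+F(B)$.

\begin{theorem}[Strassen \cite{Str88}]\label{thm:strassen}
The spectral points form a compact space under pointwise convergence, and they are monotone under degeneration. If $F(A)\le F(B)$ for all of them, then $A^{\otimes N}\le\langle 2^{o(N)}\rangle\otimes B^{\otimes N}$ as $N\to\infty$.
\end{theorem}

The \emph{prices} of $F$ are the numbers
\[
f(S)=\log_2F(\Delta_S(2)),\qquad d(x,y)=f(\{x,y\}).
\]
Multiplicativity and monotonicity give $F(\Delta_S(r))=r^{f(S)}$. The function $f$ is monotone and vanishes on singletons. We use the following result from a recent preprint without proof.

\begin{theorem}[\cite{OAI26b}; see also \cite{Ana26}]\label{thm:cat}
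For every spectral point, the prices $d(x,y)$ among any four sites are the distances among four points, not necessarily distinct, of a CAT(0) space.
\end{theorem}

Write $\per(x,y,z)=d(x,y)+d(y,z)+d(z,x)$. The first part of the next lemma adapts the shared-leg separation of \cite{OAI26a} to several sites.

\begin{lemma}\label{lem:prices}
The prices of a spectral point satisfy
\begin{gather}
f(A\cup B)+f(A\cap B)\le f(A)+f(B)\quad\text{if }A\cap B\neq\emptyset,\label{eq:submod}\\
\per(x,y,z)/\omega\ \le\ f(\{x,y,z\})\ \le\ \per(x,y,z)/2.\label{eq:triangle}
\end{gather}
\end{lemma}

\begin{proof}
The tensor of a triangle with bond dimension $N$ is the $N\times N$ matrix multiplication tensor. It has rank $N^{\omega+o(1)}$, and it degenerates to a diagonal of size $\lceil 3N^2/4\rceil$ by \cite{Str87}. This gives \eqref{eq:triangle}.

For \eqref{eq:submod}, add the elements of $B\setminus A$ one at a time. It suffices to show
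\[
f(A\cup\{v\})+f(I)\le f(A)+f(I\cup\{v\})
\]
for $I=\{1,\dots,k\}\subseteq A$ with $k\geq1$ and $v\notin A$. Put $M=(k+1)N$ and consider $\Delta_A(N)\otimes\Delta_{I\cup\{v\}}(M)$. Let $a\in[0,N)$ be the integer index of the first factor. In Fourier bases, the second factor is the indicator that its indices sum to zero modulo $M$.

Substitute for these indices $u_1,\dots,u_{k-1},u_k+a$ at the sites of $I$, and $-b$ at $v$. Here $u_k\in(-kN,0]$, while $b$ and the other $u_i$ lie in $[0,N)$. This is a restriction, and the congruence becomes the equation $\sum_iu_i=b-a$. On the support,
\[
(b-a)^2=b^2-a^2-2a\sum_{i\in I}u_i
\]
is a sum of terms that each depend on the indices of one site. Hence we can degenerate to the part with $b=a$ and $\sum u_i=0$.

This part is the product of $\Delta_{A\cup\{v\}}(N)$ and the tensor on $I$ that multiplies $k-1$ polynomials of degree less than $N$. Lagrange interpolation restricts the latter to $\Delta_I(N)$. Apply $F$ and let $N\to\infty$.
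\end{proof}

\section{Containment Exponents}\label{sec:exponents}

The following definition carries the notion of \cite{GH26} over to our networks.

\begin{definition}
Let $G$ and $H$ be networks on $V$, with $H$ connected. The \emph{containment exponent} $\E(G,H)$ is the infimum of all $c>0$ for which there is an $r_0$ such that
\[
\tns(G,r)\subseteq\tns(H,\lceil r^c\rceil)
\]
for all $r\ge r_0$ and all spaces $(U_v)$. The \emph{cut bound} is $\kappa(G,H)=\max_C\partial_G(C)/\partial_H(C)$.
\end{definition}

\begin{theorem}\label{thm:main}
The following are equivalent.
\begin{enumerate}
\item The exponent of matrix multiplication over $\C$ is $\omega=2$.
\item For every $V$, every network $G$ on $V$, and every connected network $H$ on $V$ with bonds of size at most three, we have $\E(G,H)=\kappa(G,H)$.
\end{enumerate}
\end{theorem}

\begin{corollary}
Assume $\omega=2$. Let $H$ be a graph with $\partial_H(C)\ge h|C|$ whenever $|C|\le|V|/2$, where $h>0$. If each site lies in at most $D$ bonds of $G$, then $\E(G,H)\le D/h$.
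\end{corollary}

Indeed, $\partial_G(C)\le D|C|$. The bound is independent of the number of sites.

\begin{lemma}\label{lem:dual}
For connected $H$,
\[
\kappa(G,H)\le\E(G,H)\le\max_F\frac{\sum_{S\in G}f(S)}{\sum_{S\in H}f(S)} ,
\]
where $F$ runs over the spectral points.
\end{lemma}

\begin{proof}
For the first inequality, take spaces containing $T_G(r)$ and compare flattening ranks. The denominators on the right are at least $1$, so the maximum exists. Let $a/b$ be a rational upper bound for it. Theorem~\ref{thm:strassen} and connectedness give
\[
T_G(2^{bN})\le\langle2^{o(N)}\rangle\otimes T_H(2^{aN})\le T_H(2^{aN+o(N)}).
\]
Now take $N=\lceil b^{-1}\log_2r\rceil$.
\end{proof}

\subsection{Exponents from Geometry}

We enlarge the set of sites to a geodesic space. Such enlargements also appear in \cite{OAI26b}. We prove the version that we need.

\begin{definition}
A \emph{priced space} is a complete separable CAT(0) space $(X,d)$, with a function $f$ on its nonempty finite subsets, such that:
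\begin{itemize}
\item[(P1)] $f$ is monotone, and $f(\{x,y\})=d(x,y)$ for all $x,y$;
\item[(P2)] $f$ satisfies \eqref{eq:submod};
\item[(P3)] $t\mapsto f(\{\gamma_1(t),\dots,\gamma_k(t)\})$ is convex for all constant-speed geodesics $\gamma_i\colon[0,1]\to X$;
\item[(P4)] $f(\{x,y,z\})=\per(x,y,z)/2$.
\end{itemize}
\end{definition}

By (P1) and (P2), $f$ is $1$-Lipschitz in each point.

\begin{lemma}\label{lem:extend}
Let $F$ be a spectral point on $V$, let $V'\supseteq V$ be finite, and let $\pi_0,\pi_1\colon V'\to V$ be the identity on $V$. There is a spectral point on $V'$ whose prices satisfy
\[
f'(S)\le\tfrac12f(\pi_0S)+\tfrac12f(\pi_1S)
\]
for all nonempty $S\subseteq V'$, with equality for $S\subseteq V$.
\end{lemma}

\begin{proof}
Write $\Delta_S=\Delta_S(2)$ and $b_S=2^{(f(\pi_0S)+f(\pi_1S))/2}$, and let $Z=\bigotimes_{S\subseteq V}\Delta_S$. It suffices to find $F'$ with $F'(Z)\ge F(Z)$ and $F'(\Delta_S)\le b_S$ for all $S\subseteq V'$.

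Suppose that there is none. By compactness, there is $\lambda>1$ such that every $F'$ has $F'(Z)\le F(Z)/\lambda$ or has $F'(\Delta_S)\ge\lambda b_S$ for some $S$. The values $F'(Z)$ are bounded. So for a large integer $K$, and for all $n\geq 1$ and all $F'$,
\[
F'(Z)^n\le(F(Z)/\lambda)^n\sum_S\bigl(F'(\Delta_S)/b_S\bigr)^{Kn}.
\]
Here a singleton $S$ contributes $1$ to the sum. Take $\lambda^n>2^{|V'|}$ and round the coefficients up slightly. We obtain positive integers $M,m_S$ with
\[
MF'(Z)^n\le\sum_Sm_SF'(\Delta_S)^{Kn}\quad\text{for all }F',
\qquad \sum_Sm_Sb_S^{Kn}<MF(Z)^n .
\]
By Theorem~\ref{thm:strassen}, the tensor $(\Delta_V(M)\otimes Z^{\otimes n})^{\otimes N}$ is a restriction of
\[
\langle2^{o(N)}\rangle\otimes\Bigl(\bigoplus_S\langle m_S\rangle\otimes\Delta_S^{\otimes Kn}\Bigr)^{\otimes N}.
\]
Expanding the direct sum writes it as a sum of restrictions $Y$ of products $\bigotimes_j\Delta_{S_j}$. Each $Y$ has one-dimensional factors outside $V$. It is therefore a restriction of $\bigotimes_j\Delta_{\pi_iS_j}$ for both $i=0,1$, and so $F(Y)\le\prod_jb_{S_j}$. Summing gives
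\[
\bigl(MF(Z)^n\bigr)^N\le2^{o(N)}\Bigl(\sum_Sm_Sb_S^{Kn}\Bigr)^N,
\]
a contradiction.
\end{proof}

\begin{prop}\label{prop:space}
The prices of every spectral point are pulled back along a map from $V$ to a complete separable CAT(0) space satisfying (P1)--(P3). If $\omega=2$, this space also satisfies (P4).
\end{prop}

\begin{proof}
Given tuples of sites $(x_i)$ and $(y_i)$, apply Lemma~\ref{lem:extend} with new sites $m_i$, where $\pi_0m_i=x_i$ and $\pi_1m_i=y_i$. The old prices are unchanged, $m_i$ is a midpoint of $x_i$ and $y_i$, and
\[
2f(\{m_i\}_i)\le f(\{x_i\}_i)+f(\{y_i\}_i).
\]
Repeat this countably often, so that every pair of tuples is eventually treated. Identify sites at distance zero and complete. The function $f$ extends by continuity.

The resulting space has approximate midpoints and, by Theorem~\ref{thm:cat}, satisfies the CAT(0) four-point condition. It is therefore CAT(0) \cite[II.1.11]{BH99}. Midpoints are unique and depend continuously on the endpoints, which gives (P3). Lemma~\ref{lem:prices} gives the remaining assertions.
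\end{proof}

The next two sections prove the following.

\begin{theorem}\label{thm:crofton}
Let $V$ be a finite subset of a priced space. There are weights $\mu(C)\ge0$ on the cuts of $V$ such that, for every nonempty $S\subseteq V$,
\[
f(S)\le\sum_{C\text{ splits }S}\mu(C),
\]
with equality if $|S|\le3$. In particular, $V$ embeds isometrically in $\ell_1$.
\end{theorem}

\begin{proof}[Proof of Theorem~\ref{thm:main}]
Assume (1) and fix a spectral point. Apply Proposition~\ref{prop:space} and Theorem~\ref{thm:crofton}, and pull the cuts back to the sites. Then
\[
\sum_{S\in G}f(S)\le\sum_C\mu(C)\partial_G(C)\le\kappa(G,H)\sum_C\mu(C)\partial_H(C)=\kappa(G,H)\sum_{S\in H}f(S).
\]
Lemma~\ref{lem:dual} gives (2).

Conversely, let $G$ be a triangle and let $H$ be one bond on its three sites. The cut bound is $2$. Thus (2) says that $r\times r$ matrix multiplication has border rank $r^{2+o(1)}$, which implies $\omega=2$.
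\end{proof}

\section{Geodesics in Priced Spaces}\label{sec:local}

Let $X$ be a priced space. We show that almost every point of a geodesic has a flat tangent cone, and that from such a point every segment is seen inside a plane.

\subsection{Tangent Cones}

We use the following standard facts from \cite[II.1--II.3]{BH99}. The completed tangent cone $T_p$ is CAT(0). The map $\log_p\colon X\to T_p$ is $1$-Lipschitz, and $|\log_pa|=d(p,a)$. When $p$ is understood, $u_a$ denotes the unit vector toward $a$.

We write $v_\eps$ for the point at time $\eps$ on a geodesic from $p$ with velocity $v$, and put $\ip vw=|v||w|\cos\angle(v,w)$. Then
\[
d(v_\eps,w_\eps)=\eps\,d_{T_p}(v,w)+o(\eps),\qquad
\tfrac{d}{d\eps}\Big|_{0^+}d(a,v_\eps)^2=-2\ip{\log_pa}{v}.
\]
The angle $\angle_p(a,b)$ is upper semicontinuous in $p$, and it equals $\pi$ only if $p\in[a,b]$. A point for which the triangle inequality between $a$ and $b$ is almost tight lies close to $[a,b]$.

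By (P3), the limit
\[
f_p(\{v^1,\dots,v^k\})=\lim_{\eps\downarrow0}\eps^{-1}f(\{v^1_\eps,\dots,v^k_\eps\})
\]
exists. It is Lipschitz in each vector, so it is well defined and extends to $T_p$. It is positively homogeneous, and it makes $T_p$ a priced space. Indeed, (P1), (P2) and (P4) pass to the limit directly, and (P3) does so because approximate midpoints are close to midpoints.

By (P2) and (P4), adding to a set a point between two of its points does not change $f$. Let $\gamma$ be a unit-speed geodesic starting in a finite set $A$. Put $p=\gamma(t)$, and let $e\in T_p$ be the forward direction. For every $R>0$, the upper right derivative satisfies
\begin{equation}\label{eq:growth0}
D^+_tf(A\cup\{\gamma(t)\})\le f_p(B\cup\{e\})-f_p(B),\qquad B=\{0\}\cup R\log_pA.
\end{equation}
To see this for a small step $h$, add $p$ and the points $(\log_pa)_{Rh}\in[p,a]$, $a\in A$, at no cost. By (P2), adding $\gamma(t+h)$ then costs no more than adding it to these new points alone.

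\subsection{Flat Subsets}

Let $g$ be a standard Gaussian vector. For a finite set or a polytope $S$ in Euclidean space, put
\[
W(S)=\sqrt{2\pi}\;\Ex\max_{x\in S}\ip gx .
\]
This is a multiple of the mean width. It is Minkowski additive, and it equals the length of a segment and half the perimeter of a triangle.

If $\log_pA$ and $e$ lie in a flat convex subcone of $T_p$ on which $f_p=W$, then letting $R\to\infty$ in \eqref{eq:growth0} gives
\begin{equation}\label{eq:growth}
D^+_tf(A\cup\{\gamma(t)\})\le\sqrt{2\pi}\;\Ex\bigl[\ip ge_+\,;\ \ip g{\log_pa}\le0\text{ for all }a\in A\bigr].
\end{equation}
The next lemma shows that the condition $f_p=W$ is automatic. For spectral prices, the mean width formula is due to \cite{OAI26b}. We derive it from the axioms because we need it in tangent cones.

\begin{lemma}\label{lem:width}
If a priced space is a convex subset of $\R^k$, then $f=W$.
\end{lemma}

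\begin{proof}
Since $f$ depends only on convex hulls, we regard it as a function of polytopes. Suppose first that the space is $\R^k$ and that $f$ is positively homogeneous. By (P3), $f(P+Q)\le f(P)+f(Q)$. In particular $f$ is translation invariant.

For $0\le s\le t$, apply (P2) to $P+[0,t]v$ and $P+[s,t+s]v$. This shows that $t\mapsto f(P+[0,t]v)$ is concave. It lies between $t|v|$ and $f(P)+t|v|$, so it equals the latter. Hence
\[
f(P+Z)=f(P)+W(Z)\qquad\text{for every zonotope }Z.
\]
Let $h_P$ denote the support function on the unit sphere. For continuous $\phi$, set
\[
q(\phi)=\inf\{f(Q)-W(Z): h_Q-h_Z\ge\phi\},
\]
where $Q$ is a polytope and $Z$ a zonotope. This functional is finite and sublinear, and $q(h_P)=f(P)$. Fix $P$. By Hahn--Banach, there is a linear functional $\nu\le q$ with $\nu(h_P)=f(P)$. It is a positive measure, because $q(\phi)\le0$ for $\phi\le0$. Also $\nu(h_Z)=W(Z)$, because $q(\pm h_Z)\le\pm W(Z)$.

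For a triangle $T$, (P4) gives $\nu(h_{\pm T})\le W(T)$. Since $T-T$ is a zonotope, equality holds. Apply this to the triangle with vertices $0,sa,b$, and take the right derivative at $s=1$. This determines
\[
\int\ip ua_+\,\mathbf 1[\ip ub\le\ip ua]\,d\nu(u)\qquad\text{for all }a,b.
\]
These are the masses that $\ip ua_+\,d\nu(u)$, projected radially to the affine hyperplane $\ip ua=1$, gives to all closed half-spaces. By the Cramér--Wold theorem they determine $\nu$. So $\nu$ is the uniform measure representing $W$, and $f(P)=W(P)$.

In general, we may assume that the space has nonempty interior and, by continuity, that $S$ lies in the interior. At an interior point $p$ we have just shown $f_p=W$. Property (P3) gives $f(S)\ge f_p(S-p)=W(S)$. Moreover \eqref{eq:growth} applies, and its right side is the right derivative of $W(A\cup\{\gamma(t)\})$. Integrating, and adding the points of $S$ one at a time, gives $f(S)\le W(S)$.
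\end{proof}

\subsection{Smooth Points}

An interior point $p=\gamma(t)$ of a geodesic is a \emph{smooth point of $\gamma$} if $d(a,\gamma(\cdot))^2$ is differentiable at $t$ for every $a\in X$. These functions are convex, and their one-sided derivatives are continuous in $a$. By separability, all but countably many points of $\gamma$ are smooth.

At a smooth point, the two Busemann functions of the tangent line of $\gamma$ sum to zero on $T_p$. Every point of $T_p$ therefore lies on a parallel line. By \cite[II.2.14]{BH99}, $T_p=\R\times Y$ for a CAT(0) cone $Y$, with the factor $\R$ tangent to $\gamma$. We write $\cone(v,w)$ for the set of nonnegative combinations of $v$ and $w$, formed in a flat subcone.

\begin{lemma}\label{lem:side}
Let $p$ be a smooth point of a geodesic starting at $a$. If $b\in X$ and $y\in[a,b]$, then $\log_py\in\cone(\log_pa,\log_pb)$.
\end{lemma}

\begin{proof}
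We may assume $p\notin[a,b]$. Any two vectors of $Y$ lie in a flat convex sector or a line. Hence $e=-u_a$ and the logarithms of $a,b,y$ lie in a flat convex subcone of $T_p$.

For $A=\{a,b,y\}$ we have $f(A\cup\{\gamma(t)\})=\per(a,b,\gamma(t))/2$. Its derivative at $p$ is
\[
\tfrac12(1-\ip e{u_b})=\sqrt{2\pi}\;\Ex\bigl[\ip ge_+\,;\ \ip g{u_b}\le0\bigr].
\]
By \eqref{eq:growth}, imposing the further condition $\ip g{\log_py}\le0$ does not decrease this expectation. So this condition holds whenever $\ip g{u_a}<0$ and $\ip g{u_b}<0$. Such $g$ exist, since $u_a\ne-u_b$, and they are dense in the polar of $\cone(u_a,u_b)$. Taking polars again proves the claim.
\end{proof}

\begin{lemma}\label{lem:hilbert}
At a smooth point of any geodesic, $T_p$ is a convex cone in a Hilbert space.
\end{lemma}

\begin{proof}
Write $T_p=\R\times Y$. Let $o,b,c\in Y$, and let $m$ be the midpoint of $[b,c]$. We claim that
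\begin{equation}\label{eq:median}
d(o,m)^2=\tfrac12d(o,b)^2+\tfrac12d(o,c)^2-\tfrac14d(b,c)^2 .
\end{equation}
This is clear if $o=b$. Otherwise, by continuity, we may move $o$ slightly toward $b$ and assume that it is a smooth point of a geodesic from $b$.

For any reals $\beta,\beta'$, the point $(0,o)$ is then a smooth point of a geodesic from $(\beta,b)$ in the priced space $\R\times Y$. Lemma~\ref{lem:side} gives $\lambda,\lambda'\geq 0$ with
\[
\bigl(\tfrac12(\beta+\beta'),\log_om\bigr)=\lambda(\beta,\log_ob)+\lambda'(\beta',\log_oc).
\]
If $\log_ob$ and $\log_oc$ are independent, then $\lambda,\lambda'$ do not depend on $\beta,\beta'$, so both equal $1/2$. If $\log_oc=k\log_ob$, take $(\beta,\beta')=(1,k)$. In either case $\log_om=\frac12(\log_ob+\log_oc)$. Since $\log_o$ is $1$-Lipschitz, this gives ``$\ge$'' in \eqref{eq:median}. The CAT(0) inequality gives ``$\le$''.

By \eqref{eq:median}, the function
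\[
B(x,y)=\tfrac12\bigl(d(o,x)^2+d(o,y)^2-d(x,y)^2\bigr)
\]
is affine along geodesics in each variable. Suppose that $x$ and $y$ are iterated geodesic averages of points $x_i$, with probability weights $\alpha_i$ and $\alpha'_i$. Then
\[
\sum_{i,j}(\alpha_i-\alpha'_i)(\alpha_j-\alpha'_j)B(x_i,x_j)=d(x,y)^2\ge0.
\]
As $B(o,\cdot)=0$, the kernel $B$ is positive semidefinite. So $Y$ embeds isometrically in a Hilbert space.
\end{proof}

We call $p$ \emph{regular} if $T_p$ is a convex cone in a Hilbert space.

\subsection{Crossing Segments}

We next remove the hypothesis in Lemma~\ref{lem:side} that $p$ lies on a geodesic from $a$.

\begin{lemma}\label{lem:projection}
Let $\gamma$ be a unit-speed geodesic segment, and let $\tau(z)$ be the parameter of its point nearest to $z$. If $y\in[a,b]$, then $\tau(y)$ lies between $\tau(a)$ and $\tau(b)$.
\end{lemma}

\begin{proof}
Otherwise, after reversing $\gamma$ if necessary, there are $t_\pm$ with $\tau(a),\tau(b)<t_-<t_+<\tau(y)$. Put $x_\pm=\gamma(t_\pm)$, and write $u_\pm$ for the unit vectors toward these points. At every point of the closed middle third of $[x_-,x_+]$,
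\begin{equation}\label{eq:acute}
\ip{u_-}{u_a},\ \ip{u_-}{u_b},\ \ip{u_+}{u_y}\ >\ c
\end{equation}
for a fixed $c>0$. By semicontinuity, \eqref{eq:acute} holds in a neighborhood of that third.

Let $\gamma^\eps(t)$ be the point of $[\gamma(t),a]$ at fraction $\eps$ from $\gamma(t)$. The curve $\gamma^\eps$ is $1$-Lipschitz. By Fubini, we can choose arbitrarily small $\eps$ such that $\gamma^\eps(t)$ is a smooth point of $[a,\gamma(t)]$ for almost every $t$.

Along $\gamma^\eps$, the $2$-Lipschitz function $d(x_-,\cdot)-d(x_+,\cdot)$ increases by $2(t_+-t_-)-O(\eps)$ between $t_-$ and $t_+$. So there is such a smooth point $p=\gamma^\eps(t)$, with $t$ in the middle third, at which
\[
\tfrac d{dt}d(x_-,\gamma^\eps(t))\ge1-\delta,\qquad \tfrac d{dt}d(x_+,\gamma^\eps(t))\le-1+\delta,\qquad\delta=O(\eps).
\]
By the second inequality and triangle comparison, $\gamma^\eps(t+h)$ is within $\sqrt{2\delta}\,h+o(h)$ of the point of $[p,x_+]$ at distance $h$ from $p$. The first inequality then gives $-\ip{u_-}{u_+}\ge1-\delta-\sqrt{2\delta}$ at $p$.

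Since $p$ is regular, $|u_++u_-|\to0$ as $\eps\to0$. But Lemma~\ref{lem:side} and \eqref{eq:acute} give $\ip{u_-}{u_y}\ge0$. Hence $\ip{u_++u_-}{u_y}>c$, a contradiction.
\end{proof}

\begin{prop}\label{prop:plane}
Let $p,a,b\in X$ and $y\in[a,b]$.
\begin{enumerate}
\item If $a'\in[p,a]$ and $b'\in[p,b]$, then $[p,y]$ meets $[a',b']$.
\item If $p$ is regular, then $\log_py\in\cone(\log_pa,\log_pb)$.
\end{enumerate}
\end{prop}

\begin{proof}
Suppose that the segments in (1) are disjoint, and let $\gamma$ be a shortest segment from $[p,y]$ to $[a',b']$. Then $\tau=0$ on the first segment and $\tau>0$ on the second. By Lemma~\ref{lem:projection}, $\tau(a)\ge\tau(a')>0$ and $\tau(b)\ge\tau(b')>0$. Hence $\tau(y)>0$, a contradiction.

For (2), assume $p\notin[a,b]$, and put $v=\log_pa$ and $w=\log_pb$. By (1), there are points $y^\eps\in[p,y]\cap[v_\eps,w_\eps]$. The distances from $\eps^{-1}\log_py^\eps$ to $v$ and to $w$ sum to at most $|v-w|+o(1)$. So these vectors approach the segment $[v,w]$, which avoids $0$. They all lie on the ray through $\log_py$.
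\end{proof}

By continuity, if $\log_pa$ and $\log_pb$ are independent, every ray of the cone in (2) is the direction of a point of $[a,b]$. In particular, $\R_+\log_pX$ is a convex cone at every regular point.

\section{A Crofton Formula}\label{sec:crofton}

At a regular point, a hyperplane of the tangent cone cuts $V$ according to the directions of its points. We will integrate these cuts along segments. To compare different segments, we must slide a hyperplane along a line that it contains.

\subsection{Dihedral Angles}

Let $m$ be a regular point lying on a segment $\gamma=[p,q]$. Let $n_m(a)$ be the component of $\log_ma$ orthogonal to $\gamma$. When it is nonzero, let $\nu_m(a)$ be its unit vector. The map $n_m$ is $1$-Lipschitz and vanishes on $\gamma$. By Proposition~\ref{prop:plane}(2),
\begin{equation}\label{eq:halfplane}
n_m(z)\in\R_+n_m(a)\qquad\text{for all $z$ in the convex hull of }\gamma\cup\{a\}.
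\end{equation}

\begin{prop}\label{prop:dihedral}
Let $p\ne q$, with $p$ regular. Suppose that there are a point $x$, a constant $c>0$, and points $q_k\in[q,x]$ such that $\eps_k=d(q,q_k)$ decreases strictly to $0$ and $\angle_p(q,q_k)\ge c\eps_k$.

Then, outside a countable subset of $\gamma=[p,q]$, the points of $\gamma$ are smooth, and any two of them satisfy
\[
\ip{\nu_m(a)}{\nu_m(b)}=\ip{\nu_{m'}(a)}{\nu_{m'}(b)}
\]
for all $a,b$ for which both sides are defined.
\end{prop}

\begin{proof}
Parametrize $\gamma$ and $\eta_k=[p,q_k]$ by $[0,1]$. The functions $J_k(r)=\dist(\eta_k(r),\gamma)/\eps_k$ are convex, with values in $[0,1]$. Pass to a subsequence converging on $(0,1)$ to a convex function $J$. Since $\dist(\cdot,\gamma)\ge|n_p|$, the angle hypothesis gives $J>0$.

We discard the countably many $r$ for which $J$ is not differentiable or $\gamma(r)$ is not smooth. Fix two remaining points $m=\gamma(r)$ and $m'=\gamma(r')$. We write $n,\nu$ and $n',\nu'$ for the corresponding maps.

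\smallskip\noindent\emph{Step 1: a transfer map.}
The set $N=\R_+n(X)$ is a convex cone; define $N'$ likewise. Each nonzero $n(a)$ is the direction at $m$ of a point of $[p,a]\cup[a,q]$. For $v\in N$, put
\[
Lv=\lim_k n'(v_{\eps_k})/\eps_k ,
\]
with the limit taken along a fixed nonprincipal ultrafilter. By \eqref{eq:halfplane}, we can choose the geodesic $v_\eps$ so that this bounded sequence lies on one ray, so the limit exists. Other choices change $v_\eps$ by $o(\eps)$. Thus $L\colon N\to N'$ is well defined and $1$-Lipschitz, and
\[
L0=0,\qquad L(\R_+n(a))\subseteq\R_+n'(a).
\]

Moreover, $L$ maps $[v,w]$ into $[Lv,Lw]$. For if $y\in[v,w]$, then $y_\eps$ is within $o(\eps)$ of a point $\hat y\in[v_\eps,w_\eps]$. Proposition~\ref{prop:plane}(2) gives $\log_{m'}\hat y=\alpha\log_{m'}v_\eps+\alpha'\log_{m'}w_\eps$ with $\alpha,\alpha'\ge0$. Comparing components along $\gamma$ shows that $\alpha+\alpha'\to1$.

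Define $L'\colon N'\to N$ in the same way.

\smallskip\noindent\emph{Step 2: the direction of $x$.}
For a large $k_0$, choose $z\in\eta_{k_0}$ whose nearest point on $\gamma$ is $m$. Then $\log_mz$ is nonzero and orthogonal to $\gamma$. By \eqref{eq:halfplane}, $n(x)\ne0$ and $[m,z]$ has direction $\nu(x)$.

By Proposition~\ref{prop:plane}(1), this segment meets every $\eta_k$ with $k\ge k_0$, at a point $z_k=\eta_k(r_k)$. We have $d(m,z_k)=\eps_kJ_k(r_k)$ and $r_k\to r$. Define $z'_k=\eta_k(r'_k)$ similarly for $m'$.

Let $\zeta\colon[0,1]\to X$ be the geodesic from $m'$ to $z_k$. At time $\theta$, it is within $(1-\theta)d(m',z_k')$ of the geodesic from $z'_k$ to $z_k$. Therefore
\[
\dist(\zeta(\theta),\gamma)/\eps_k\ \ge\ J_k\bigl(r'_k+\theta(r_k-r'_k)\bigr)-(1-\theta)J_k(r'_k).
\]
On the other hand, $\dist(\zeta(\theta),\gamma)\le\theta|n'(z_k)|+o(\theta)$. Divide by $\theta$, let $\theta\to0$, and then let $k\to\infty$. Subgradients of $J_k$ at $r'_k$ converge to $J'(r')$, so
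\[
|L(J(r)\nu(x))|\ge J(r')+(r-r')J'(r')\ge J(r)-\beta,
\]
where $\beta=|r-r'|\,|J'(r)-J'(r')|$.

Let $j>0$ be a lower bound for $J$ on a compact interval containing $r$ and $r'$. Since $L$ is $1$-Lipschitz,
\begin{equation}\label{eq:loss}
|L(h\nu(x))|\ge h-\beta\qquad(0\le h\le j),
\end{equation}
and the same holds for $L'$. Put $\delta=4\beta/j$, and assume that $\delta<1$.

\smallskip\noindent\emph{Step 3: the other directions.}
The map $M=L'L$ is $1$-Lipschitz and sends $[v,w]$ into $[Mv,Mw]$. It has the form $Mv=\lambda(v)v$ with $0\le\lambda(v)\le1$.

Put $w=j\nu(x)$. Let $v\in N$ be independent of $w$, and put $y=(v+w)/2$. By \eqref{eq:loss}, $|M(w/2)|\ge j/2-2\beta$. So $\lambda(y)\ge1-\delta-o(1)$ as $v\to0$. Write $My=\alpha Mv+(1-\alpha)Mw$. Then
\[
\tfrac12\lambda(y)=\alpha\lambda(v)=(1-\alpha)\lambda(w)\le1-\alpha,
\]
and hence $\lambda(v)\ge\lambda(y)/(2-\lambda(y))$. As $|Lv|\ge|Mv|$, we obtain
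\begin{equation}\label{eq:isotropy}
\liminf_{h\downarrow0}\frac{|L(hu)|}h\ \ge\ \frac{1-\delta}{1+\delta}
\end{equation}
for every unit vector $u\in N$ independent of $\nu(x)$.

Suppose that $N$ is not contained in a line. By the Lipschitz property, \eqref{eq:isotropy} then holds for all unit vectors of $N$. So $n(a)\ne0$ implies $n'(a)\neq0$. Since radial projection to a ball is $1$-Lipschitz,
\begin{equation}\label{eq:distortion}
|\nu'(a)-\nu'(b)|\le\frac{1+\delta}{1-\delta}\,|\nu(a)-\nu(b)|.
\end{equation}
Also $N'$ is not contained in a line, because $L'$ maps rays into rays and the image of $M$ meets infinitely many rays away from $0$.

\smallskip\noindent\emph{Step 4: subdivision.}
Subdivide the interval between two given parameters. The sum of the errors $\beta$ is at most the mesh times the variation of $J'$, so it tends to zero. If one of the normal cones is not contained in a line, iterate \eqref{eq:distortion} in both directions. This gives the assertion.

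If all of them are contained in lines, then \eqref{eq:loss} shows that the property ``$n(a)$ is a positive multiple of $\nu(x)$'' is preserved at each step. This determines all the inner products in question.
\end{proof}

The next lemma lets us pass to the endpoints.

\begin{lemma}\label{lem:endpoint}
Let $p$ be a smooth point of $[x,y]$, and let $q\ne p$ have a direction at $p$ other than $\pm u_y$. As $m\to p$ through smooth points of $[p,q]$,
\[
\ip{\log_ma}{\log_mb}\to\ip{\log_pa}{\log_pb}\qquad\text{for all }a,b\in X.
\]
\end{lemma}

\begin{proof}
We may assume $a,b\ne p$. Write $u_a^m$ for the unit vector toward $a$ at $m$. The right derivative of a convex function is right continuous, so $\ip{u_a^m}{u_q^m}\to\ip{u^p_a}{u^p_q}$.

Since $p\in[x,y]$, we have $-u_q^m\in\cone(u_x^m,u_y^m)$. Thus $u_x^m$ and $u_y^m$ have oppositely directed components orthogonal to $u_q^m$. Their components along $u_q^m$ have opposite limits, so $|u_x^m+u_y^m|\to0$. Semicontinuity of the angles with both $x$ and $y$ now shows that the vector
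\[
c_m(a)=\bigl(\ip{u_a^m}{u_q^m},\ \ip{u_a^m}{u_y^m}\bigr)\in\R^2
\]
converges to $c_p(a)$, for every $a\neq p$.

Suppose that $c_p(a)$ and $c_p(b)$ are independent. Choose $z\in[a,b]$ with $u^p_z=\alpha u^p_a+\beta u^p_b$ and $\alpha,\beta>0$. Write $u_z^m=\alpha_mu_a^m+\beta_mu_b^m$. The convergence of $c_m$ gives $(\alpha_m,\beta_m)\to(\alpha,\beta)$. The equation $|u_z^m|=1$ then gives $\ip{u_a^m}{u_b^m}\to\ip{u_a^p}{u_b^p}$.

For a general pair, add small multiples of $u^p_q$ and $\pm u^p_y$ to the two directions to make $c_p(a)$ and $c_p(b)$ independent. By semicontinuity, the angles between the old and the new directions remain small at $m$.
\end{proof}

\subsection{The Measure on Cuts}

\begin{proof}[Proof of Theorem~\ref{thm:crofton}]
For distinct $x,y\in V$, let $\sigma$ be the unit-speed geodesic from $x$ to $y$. For $C\subseteq V$, define
\[
\mu_{xy}(C)=\sqrt{2\pi}\int_0^{d(x,y)}\Ex\Bigl[\ip g{\sigma'(s)}_+\,;\ C=\{a\in V:\ip g{\log_{\sigma(s)}a}<0\}\Bigr]\,ds .
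\]
By Lemma~\ref{lem:hilbert}, the integrand is defined for almost every $s$, with $g$ a standard Gaussian in the span of $\log_{\sigma(s)}V$. It is a Borel function of finitely many angles.

The weights $\mu_{xy}$ are supported on sets with $x\in C$ and $y\notin C$, and they sum to $d(x,y)$. Replacing $g$ by $-g$ shows that $\mu_{xy}(C)=\mu_{yx}(V\setminus C)$. The main point is the identity
\begin{equation}\label{eq:flux}
\mu_{xy}(C)=\mu_{xz}(C)\qquad\text{whenever }x\in C\text{ and }y,z\notin C.
\end{equation}

Let $\xi$ be the unit-speed geodesic from $x$ to $z$. The geodesics $\sigma$ and $\xi$ agree up to some time $s_0$, and are disjoint afterwards. The common part contributes equally to both sides of \eqref{eq:flux}.

Consider a smooth point $p=\sigma(s)\notin V$ with $s>s_0$, and put $\phi_s(t)=\angle_p(x,\xi(t))$. This function is Lipschitz and vanishes for $t\le s_0$. Its final value $\phi_z$ is less than $\pi$. By Proposition~\ref{prop:plane}(2), it is nondecreasing, and the directions to $\xi(t)$ sweep out the planar angle from $u_x$ to $u_z$.

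If $\phi_z=0$, the integrand at $s$ vanishes. Otherwise, use coordinates on the plane of this angle in which $u_x=(1,0)$ and $u_z=(\cos\phi_z,\sin\phi_z)$. Write
\[
g=g^\perp-R\nu_\phi,\qquad \nu_\phi=(\sin\phi,-\cos\phi),\qquad R>0,
\]
where $g^\perp$ is orthogonal to the plane. Then $\ip g{\sigma'(s)}=R\sin\phi$. The conditions $x\in C$ and $z\notin C$ say that $0<\phi\le\phi_z$. So the integrand, including the factor $\sqrt{2\pi}$, equals
\[
\int_0^{\phi_z}\tfrac12\sin\phi\ \Pr\Bigl[C=\{a\in V:\ip{g^\perp-R\nu_\phi}{\log_pa}<0\}\Bigr]\,d\phi,
\]
where $R$ now has density $\sqrt{2/\pi}\,R^2e^{-R^2/2}$ and is independent of $g^\perp$.

Substitute $\phi=\phi_s(t)$, put $q=\xi(t)$, and call this probability $P(p,q)$. Take normal components with respect to $[p,q]$. Then $\nu_\phi=\nu_p(x)$, and $g^\perp-R\nu_\phi$ is orthogonal to $[p,q]$. Hence $P(p,q)$ is a fixed function of the Gram matrix of $(\nu_p(a))_{a\in V}$, provided that these vectors are defined.

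Since $\cos\phi_s(t)=\partial_s\,d(\sigma(s),\xi(t))$, the part $s>s_0$ of $\mu_{xy}(C)$ is
\[
\iint_{s,t>s_0}P(p,q)\,\Theta(s,t)\,ds\,dt,\qquad
\Theta=\tfrac12\phi_s'(t)\sin\phi_s(t)=-\tfrac12\partial_t\partial_s\,d(\sigma(s),\xi(t)).
\]
Distributional derivatives commute. So the corresponding part of $\mu_{xz}(C)$ is the integral of $P(q,p)$ against the same density $\Theta$.

For $\Theta$-almost every $(s,t)$, the following hold.
\begin{itemize}
\item The points $p$ and $q$ are smooth points of $\sigma$ and $\xi$, and do not belong to $V$.
\item We have $\phi_s'(t)>0$. So Proposition~\ref{prop:dihedral} applies, with $q_k=\xi(t-\eps_k)$.
\item We have $n_p(a)\ne0$ for all $a\in V$, because this excludes only finitely many values of $\phi$. By symmetry, also $n_q(a)\ne0$.
\end{itemize}
Apply Proposition~\ref{prop:dihedral}, and apply Lemma~\ref{lem:endpoint} at both ends of $[p,q]$. The Gram matrices of $(\nu_p(a))_{a\in V}$ and $(\nu_q(a))_{a\in V}$ agree. Thus $P(p,q)=P(q,p)$, which proves \eqref{eq:flux}.

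By \eqref{eq:flux} and symmetry, $\mu_{xy}(C)$ does not depend on $x\in C$ and $y\notin C$. Call it $\mu(C)$. It depends only on the cut, and
\[
d(x,y)=\sum_{C\text{ splits }\{x,y\}}\mu(C).
\]
A cut that splits a triple splits exactly two of its pairs, so (P4) gives equality for triples as well.

Finally, let $x\in A\subset V$ and $y\notin A$. Integrating \eqref{eq:growth} along $[x,y]$ gives
\[
f(A\cup\{y\})-f(A)\le\sum_{A\subseteq C\subseteq V\setminus\{y\}}\mu(C).
\]
Add the points of $S$ one at a time. Each cut that splits $S$ is counted once, and we obtain the asserted inequality.
\end{proof}

\section{Comparison with Rerouting}\label{sec:routing}

In this section we make no assumption on $\omega$. Let $G$ and $H$ be graphs, with $H$ connected. The \emph{routing bound} $\rho(G,H)$ is the least edge capacity with which $H$ simultaneously carries one unit of flow between the ends of each edge of $G$. For an optimal flow and any pseudometric $d$,
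\begin{equation}\label{eq:routing}
\sum_{xy\in G}d(x,y)\le\sum_{\text{paths}}(\text{flow})\cdot(\text{length})\le\rho(G,H)\sum_{xy\in H}d(x,y).
\end{equation}
So $\kappa\le\E\le\rho$ by Lemma~\ref{lem:dual}. The following consequence of Theorem~\ref{thm:cat} answers the analogue of the tightness question of \cite{GH26} for these networks.

\begin{prop}
We have $\E(G,H)=\rho(G,H)$ if and only if $\kappa(G,H)=\rho(G,H)$.
\end{prop}

\begin{proof}
One direction is clear. If $\E=\rho$, then by Lemma~\ref{lem:dual} the prices of some spectral point give equality in \eqref{eq:routing}. Map the sites to a CAT(0) space by Proposition~\ref{prop:space}. Every flow path is then geodesic, and every edge of positive length is saturated.

The image of $V$ has at least two points. Let $p$ be a point of the image that is farthest from some fixed point. Squared distance is strictly convex, so $p$ does not lie between two other points of the image. Let $C$ be the set of sites mapped to $p$. Each flow path crosses this cut at most once, and all edges across it are saturated. Hence $\partial_G(C)=\rho\,\partial_H(C)$.
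\end{proof}

\begin{example}
Consider the pair of Okamura and Seymour \cite{OS81}. Let $H=K_{2,3}$, with parts $\{a,a'\}$ and $B$. Let $G$ consist of the edge $aa'$ and the triangle on $B$. Then $\kappa=1$ and $\rho=4/3$.

Let $D$ be the total price of the edges of $H$. Lemma~\ref{lem:prices} gives
\[
f(B)\le\sum_{b\in B}f(\{a,a',b\})-2d(a,a')\le\tfrac12\bigl(D-d(a,a')\bigr).
\]
Hence $d(a,a')+\frac2\omega\per(B)\le D$. Also $\per(B)\le D$, by the triangle inequality. Using $\omega\le9/4$ from \cite{OAI26a}, we conclude that
\[
1\le\E(G,H)\le2-2/\omega\le10/9 .
\]
\end{example}

\section{Concluding Remarks}

Our results allow a physical index at every vertex of $G$. Vertices of $H$ that meet no bond of $G$ may be regarded as hidden. The trees of \cite{GH26} have hidden nodes in the contained network as well, and then flattenings need not determine containment in a network with cycles.

For example, a star with three leaves, a hidden center and bond dimension $r$ represents all of $\C^r\otimes\C^r\otimes\C^r$. A triangle with bond dimension $R$ has at most $3rR^2$ parameters. So the exponent is at least $1$, while flattenings give only $1/2$.

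Theorem~\ref{thm:crofton} can also be read as a route to lower bounds. A single spectral point, of any order, whose prices $d(x,y)$ do not embed isometrically in $\ell_1$ would prove $\omega>2$.

\subsection{Open Questions}

The converse implication in Theorem~\ref{thm:main} uses one bond of size three.

\begin{question}
Does the formula $\E=\kappa$ for all pairs of connected graphs already imply $\omega=2$?
\end{question}

Our geometric argument uses (P4) as an exact identity. It gives no estimate when $\omega$ is slightly larger than $2$.

\begin{question}
Can one bound $\E(G,H)/\kappa(G,H)$ by an absolute constant, for all pairs of connected graphs, without an assumption on $\omega$?
\end{question}

\end{document}
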